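\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\rLo}[2]{\mathcal{L}^{#1}_{#2}}
\newcommand{\indct}[1]{\mathds{1}\left[#1\right]}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\dist}{\mathrm{dist}}

\title{Tolerant Adversarially Robust PAC Learning without Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

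\begin{document}
\maketitle

\begin{abstract}
\citet{APU25} showed that every VC class has an ``almost proper'' adversarially robust learner in the tolerant setting: compute one robust empirical risk minimizer, then smooth or discretize it. Their analysis of smoothing places an $\eta$-net in every perturbation set, bounds the VC-dimension of the resulting loss class, and applies the PAC learning theorem to that class.

We replace these three steps by one short averaging argument. The only result we import is Sauer's lemma, and the only tail bound we use is Markov's inequality. The argument covers the realizable and the agnostic case, and the guarantee for discretization turns out to be a special case of the one for smoothing. The algorithms are unchanged, the constants are explicit, and the bound for smoothing no longer contains the logarithm of the VC-dimension.
\end{abstract}

\section{Introduction}

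An adversarially robust classifier has to give the correct label not just to a test point $x$, but to every point in a set $\U(x)$ of perturbations, for instance to all slightly altered copies of an image. In the \emph{tolerant} version of this task \citep{APU23}, its loss is compared with the best loss that a class $\cH$ achieves against somewhat larger sets $\V(x)$.

Even with tolerance, a class of VC-dimension one may have no proper learner. The main result of \citet{APU25} is that very little improperness is needed. One may take any robust empirical risk minimizer (RERM) $\hat h\in\cH$ and predict at $z$ the majority label of $\hat h$ over a small set $\W(z)$. If $\cH$ has VC-dimension $v$, and for $z\in\U(x)$ the set $\W(z)$ is a subset of $\V(x)$ of relative measure at least $3\eta$, then $\tilde O\big((v\log(v/\eta)+\log(1/\delta))/\epsilon\big)$ samples suffice in the realizable case. A companion result, which also covers the agnostic case, rounds $z$ to a discrete cover of the space instead. These are Theorems 9 and 12 in the arXiv version of their paper.

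The proof for smoothing rests on three theorems. The net theorem \citep{HW87} provides a finite subset of each $\V(x)$ that meets every large error region of every hypothesis. A theorem of \citet{AKM19} bounds the VC-dimension of the robust loss class of these finite sets. The PAC learning theorem \citep{VC71,BEHW89} is then applied to that loss class. The standard proof of each of the three uses Sauer's lemma, and the first and third each contain a double sampling argument with its own tail estimate.

In this paper we prove both results without any of these theorems. A net detects the errors of all hypotheses at once, but we only have to detect the errors of the one hypothesis that was learned, and only on examples it has not seen. Fresh random points of $\V(x)$ do this for an elementary reason: $k$ of them miss a fixed set of measure $\eta$ with probability $(1-\eta)^k$. We therefore attach $k$ random points to every example, in the analysis only, and count the labelings of these points by $\cH$ itself. This gives one inequality, Lemma~\ref{lem:key}, with a parameter $t$. Taking $t=1$ settles the realizable case, and taking $t=\epsilon/8$ settles the agnostic case. Rounding to a cover needs no separate analysis, because it is smoothing over a single point.

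\subsection{Related work}

\citet{MHS19} proved that VC classes are robustly learnable, though in general only improperly. Learning with tolerance was introduced by \citet{APU23}, and \citet{BHKYC23} and \citet{RST23} analyzed RERM in this model under extra assumptions on the class. Recently, \citet{M26} and \citet{HS26} obtained optimal sample complexity without tolerance, the former in the realizable case and the latter in both cases. Their rates are better than the ones considered here. However, their learners aggregate RERMs trained on many subsamples, so their theorems do not give the guarantee for a single smoothed RERM. For that guarantee, the simplest earlier proof we know is the original one.

Several of our ingredients are borrowed. Both algorithms are from \citet{APU25}. The observation that a wrong majority forces a large error region goes back to \citet{APU23}. That paper also trains on one random perturbation per example, which leads to a bound proportional to $1/\eta$ rather than $\log(1/\eta)$. Applying Sauer's lemma to a sample enlarged by perturbations is the idea behind the bound of \citet{AKM19}, and random sampling as a device of the analysis alone is familiar from margin bounds \citep{SFBL98}. Exchanging examples with a second sample is due to \citet{VC71}. We carry out the exchange inside an exponential moment, in the manner of \citet{C07} and \citet{SZ20}. Our contribution is to make the random perturbations part of the exchanged examples, so that a single exchange does the work of all three theorems above.

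\section{Notations and Setup}

Let $X$ be a domain, $Y=\{0,1\}$, and $\cH\subseteq Y^X$ a class of VC-dimension $v<\infty$. Throughout, $P$ is a distribution over $X\times Y$, the sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is drawn i.i.d.\ from $P$, and $\epsilon,\delta\in(0,1)$. We make the customary assumption that the events and functions we integrate are measurable.

\subsection{Tolerant Adversarial PAC Learning}

A \emph{perturbation type} is a map $\U:X\to2^X$. Its adversarial loss is
\[
\ell^{\U}(h,x,y)=\indct{\exists z\in\U(x):h(z)\ne y}.
\]
We write $\rLo{\U}{P}(h)$ for the expectation of this loss under $P$ and $\rLo{\U}{S}(h)$ for its average over $S$, and we set $\rLo{\U}{P}(\cH)=\inf_{h\in\cH}\rLo{\U}{P}(h)$.

\begin{definition}[Tolerant learning, \citealp{APU23}]
A learner $\A$ learns $\cH$ \emph{$(\U,\V)$-tolerantly} with $m(\epsilon,\delta)$ samples if, whenever $m\ge m(\epsilon,\delta)$,
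\[
\Pr\left[\rLo{\U}{P}(\A(S))>\rLo{\V}{P}(\cH)+\epsilon\right]\le\delta .
\]
In the \emph{agnostic} case this is required for all $P$, and in the \emph{tolerantly realizable} case for all $P$ with $\rLo{\V}{P}(\cH)=0$.
\end{definition}

Usually one also asks that $\U(x)\subseteq\V(x)$. We do not, and this freedom will be useful in Section~\ref{sec:agnostic}.

A third type $\W$ is used for smoothing. As in \citet{APU25}, the sets $\V(x)$ and $\W(z)$ carry uniform probability measures $\mu_{\V(x)}$ and $\mu_{\W(z)}$. In particular, if $\W(z)$ is a subset of $\V(x)$ of positive measure, then $\mu_{\W(z)}$ is $\mu_{\V(x)}$ conditioned on $\W(z)$. The smoothing of $h$ is
\[
\sm_\W(h)(z)=\indct{\Ex_{w\sim\mu_{\W(z)}}h(w)\ge1/2}.
\]

\subsection{Robust ERM and basic VC theory}

An \emph{RERM oracle} $\A^\V_\cH$ maps $S$ to a minimizer of $\rLo{\V}{S}$ over $\cH$, with ties broken in any way.

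Let $\Pi(n)$ be the largest number of labelings that $\cH$ induces on a sequence of $n$ points. Sauer's lemma \citep{S72} states that $\Pi(n)\le\sum_{j=0}^{v}\binom nj$. For $0<\lambda\le1$ and $j\le v$ we have $\lambda^{j-v}\ge1$, so the binomial theorem gives
\begin{equation}\label{eq:sauer}
\Pi(n)\le\lambda^{-v}(1+\lambda)^n\le\lambda^{-v}e^{\lambda n}.
\end{equation}

\section{Supervised Tolerant Learning}

\subsection{Smoothing in the realizable case}

We begin with the smoothing learner of \citet{APU25}.

\begin{algorithm}[H]
\caption{RERM-and-Smooth}\label{alg:smooth}
\begin{algorithmic}
\State {\bf Input:} sample $S$, oracle $\A^\V_\cH$, smoothing type $\W$.
\State {\bf Output:} $\sm_\W(\hat h)$, where $\hat h=\A^\V_\cH(S)$.
\end{algorithmic}
\end{algorithm}

Our one assumption on the three types is that, for some $0<\eta\le1/2$,
\begin{equation}\label{eq:cond}
\W(z)\subseteq\V(x)\quad\text{and}\quad\mu_{\V(x)}(\W(z))\ge2\eta
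\qquad\text{for all }x\in X,\ z\in\U(x).
\end{equation}
This is implied by their assumption, which has $3\eta$ in place of $2\eta$. We write
\[
L=\rLo{\U}{P}(\sm_\W(\hat h))\qquad\text{and}\qquad a=m\,\rLo{\V}{S}(\hat h)
\]
for the loss of the output and the number of robust training errors of $\hat h$. Both are functions of $S$.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:cond}, let $0<t\le1$, and let $k=\lceil1/(\eta t)\rceil$. Then, with the convention $0^0=1$,
\[
\Ex\left[e^{mtL/(1+2t)}\,(1-t)^a\right]\le\Pi(2mk).
\]
\end{lemma}

\begin{proof}
A \emph{probed example} $Z$ consists of $(x,y)\sim P$ together with $k$ points, its probes, drawn independently from $\mu_{\V(x)}$. Let $\ell(h,Z)=1$ if $h$ gives some probe a label other than $y$, and $\ell(h,Z)=0$ otherwise. The probes lie in $\V(x)$, so $\ell(h,Z)\le\ell^\V(h,x,y)$.

Fix $h$. If $\sm_\W(h)(z)\ne y$ for some $z\in\U(x)$, then $h$ differs from $y$ on at least half of $\W(z)$, and hence on a set of $\mu_{\V(x)}$-measure at least $\eta$. All probes miss this set with probability at most $(1-\eta)^k\le1/(1+\eta k)\le t/(1+t)$. Therefore
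\begin{equation}\label{eq:detect}
\Ex_Z\,\ell(h,Z)\ge\frac{\rLo{\U}{P}(\sm_\W(h))}{1+t}.
\end{equation}

Now draw independent probed examples $Z_1,\dots,Z_m,Z'_1,\dots,Z'_m$, and let $S$ consist of $Z_1,\dots,Z_m$ without their probes. Each $h\in\cH$ has a loss vector $(u,u')\in\{0,1\}^{2m}$, given by $u_i=\ell(h,Z_i)$ and $u'_i=\ell(h,Z'_i)$. This vector depends on $h$ only through its labels on the $2mk$ probes, so the set $F$ of distinct loss vectors has at most $\Pi(2mk)$ elements. We bound the expectation of
\[
T=\sum_{(u,u')\in F}\ \prod_{i=1}^m(1+tu'_i)(1-tu_i)
\]
from both sides.

Exchanging $Z_i$ with $Z'_i$ preserves the joint distribution, and it exchanges $u_i$ with $u'_i$ in every vector of $F$. Averaging over all $2^m$ sets of exchanges gives
\begin{align*}
\Ex\,T&=\Ex\sum_{(u,u')\in F}\ \prod_{i=1}^m\frac{(1+tu'_i)(1-tu_i)+(1+tu_i)(1-tu'_i)}{2}\\
&=\Ex\sum_{(u,u')\in F}\ \prod_{i=1}^m(1-t^2u_iu'_i)\ \le\ \Pi(2mk).
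\end{align*}

On the other hand, all terms of $T$ are nonnegative, and the vector of $\hat h$ has $\sum_iu_i\le a$. Keeping only its term gives $T\ge(1-t)^a\prod_i\big(1+t\ell(\hat h,Z'_i)\big)$. Given $S$, the hypothesis $\hat h$ is fixed and the $Z'_i$ are still independent probed examples. So \eqref{eq:detect} yields
\[
\Ex[T\mid S]\ \ge\ (1-t)^a\left(1+\frac{tL}{1+t}\right)^m\ \ge\ (1-t)^a\,e^{mtL/(1+2t)},
\]
where the last step uses $\ln(1+s)\ge s/(1+s)$ and $L\le1$. Taking expectations finishes the proof.
\end{proof}

\begin{theorem}\label{thm:realizable}
Assume \eqref{eq:cond}. In the tolerantly realizable case, Algorithm~\ref{alg:smooth} learns $\cH$ $(\U,\V)$-tolerantly with sample complexity at most
\[
\frac6\epsilon\left(v\ln\frac{24}{\eta\epsilon}+\ln\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
Since $\hat h$ is an RERM, $\Pr[a>0]\le m\,\rLo{\V}{P}(h)$ for every $h\in\cH$, so $a=0$ almost surely. Lemma~\ref{lem:key} with $t=1$ thus gives $\Ex\,e^{mL/3}\le\Pi(2mk)$, where $k\le2/\eta$. By Markov's inequality and \eqref{eq:sauer} with $\lambda=\epsilon/(12k)$,
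\[
\Pr[L>\epsilon]\le\Pi(2mk)\,e^{-m\epsilon/3}\le\left(\frac{24}{\eta\epsilon}\right)^ve^{-m\epsilon/6}\le\delta.\qedhere
\]
\end{proof}

This proves Theorem 9 of \citet{APU25}, with $\log(1/\eta)$ in place of $\log(v/\eta)$.

\begin{remark}
Let $\U$, $\V$ and $\W$ be balls of radii $r$, $(1+\gamma)r$ and $\gamma r$ for a norm on $\mathbb{R}^d$. Then \eqref{eq:cond} holds with $2\eta=(1+1/\gamma)^{-d}$, and the bound becomes
$\frac6\epsilon\big(vd\ln(1+\frac1\gamma)+v\ln\frac{48}{\epsilon}+\ln\frac1\delta\big)$.
\end{remark}

\subsection{The agnostic case and global discretization}\label{sec:agnostic}

With a small value of $t$, the same lemma handles the same algorithm in the agnostic case.

\begin{theorem}\label{thm:agnostic}
Assume \eqref{eq:cond}. In the agnostic case, Algorithm~\ref{alg:smooth} learns $\cH$ $(\U,\V)$-tolerantly with sample complexity at most
\[
\frac{32}{\epsilon^2}\left(v\ln\frac{576}{\eta\epsilon^3}+2\ln\frac1\delta\right).
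\]
\end{theorem}

\begin{proof}
Let $L^*=\rLo{\V}{P}(\cH)$. We may assume $L^*+\epsilon\le1$, since $L\le 1$. Take $t=\epsilon/8$, so that $k\le9/(\eta\epsilon)$. For every $h\in\cH$, the number $a$ is at most the binomial random variable $m\,\rLo{\V}{S}(h)$. Hence
\[
\Ex\,(1-t)^{-a}\le\inf_{h\in\cH}\left(1+\frac{t\,\rLo{\V}{P}(h)}{1-t}\right)^m\le e^{mtL^*/(1-t)}\le e^{mt(L^*+2t)}.
\]
Together with Lemma~\ref{lem:key}, the Cauchy--Schwarz inequality now gives
\[
\left(\Ex\sqrt{e^{mtL/(1+2t)}}\right)^2\le\Pi(2mk)\,e^{mt(L^*+2t)}.
\]
If $L>L^*+\epsilon$, then $L/(1+2t)\ge L^*+\epsilon-2t$. Moreover $t(4t-\epsilon)=-\epsilon^2/16$. By Markov's inequality and \eqref{eq:sauer} with $\lambda=\epsilon^2/(64k)$,
\[
\Pr[L>L^*+\epsilon]^2\le\Pi(2mk)\,e^{-m\epsilon^2/16}\le\left(\frac{576}{\eta\epsilon^3}\right)^ve^{-m\epsilon^2/32}\le\delta^2.\qedhere
\]
\end{proof}

\begin{remark}
The appendix of \citet{APU25} analyzes smoothing in the agnostic case for a learner that minimizes the loss on the nets, and so has to know them. Theorem~\ref{thm:agnostic} needs only the oracle $\A^\V_\cH$. This knowledge could also be removed from their argument with the sandwich lemma of \citet{RST23}.
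\end{remark}

We turn to their second learner. Let $(X,\dist)$ be a metric space with closed balls $\B_r(x)$, and let $\U(x)=\B_r(x)$ and $\V(x)=\B_{(1+\gamma)r}(x)$ for some $r,\gamma>0$. Let $C\subseteq X$ be an \emph{$r\gamma$-cover}, meaning that every ball of radius $r\gamma$ meets $C$. Put $\C(x)=C\cap\V(x)$. When these sets are finite, every $z\in X$ has a nearest point in $C$. We fix one arbitrarily and call it $\nn(z)$.

\begin{algorithm}[H]
\caption{RERM-and-Discretize}\label{alg:disc}
\begin{algorithmic}
\State {\bf Input:} sample $S$, cover $C$, oracle $\A^\C_\cH$.
\State {\bf Output:} $z\mapsto\hat h(\nn(z))$, where $\hat h=\A^\C_\cH(S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:disc}
Suppose that $|\C(x)|\le K$ for all $x\in X$. Then Algorithm~\ref{alg:disc} learns $\cH$ $(\U,\V)$-tolerantly with sample complexity at most
\[
\frac6\epsilon\left(v\ln\frac{48K}{\epsilon}+\ln\frac1\delta\right)
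\qquad\text{and}\qquad
\frac{32}{\epsilon^2}\left(v\ln\frac{1152K}{\epsilon^3}+2\ln\frac1\delta\right)
\]
in the tolerantly realizable and the agnostic case, respectively.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:disc} is Algorithm~\ref{alg:smooth} with $\C$ in the role of $\V$ and with $\W(z)=\{\nn(z)\}$. For $z\in\U(x)$ we have $\dist(x,\nn(z))\le r+r\gamma$, so $\nn(z)$ is one of the at most $K$ points of $\C(x)$. Thus \eqref{eq:cond} holds for $\U,\C,\W$ with $\eta=1/(2K)$. Apply Theorems~\ref{thm:realizable} and~\ref{thm:agnostic}, and note that $\rLo{\C}{P}(\cH)\le\rLo{\V}{P}(\cH)$ because $\C(x)\subseteq\V(x)$.
\end{proof}

\begin{remark}
These are the bounds $\tilde O\big((v\log K+\log(1/\delta))/\epsilon\big)$ and $\tilde O\big((v\log K+\log(1/\delta))/\epsilon^2\big)$ stated in Theorem 12 of \citet{APU25}. The notation $\tilde O$ absorbs our additive term $v\log(1/\epsilon)$. In the agnostic case their proof avoids this term by quoting the sharp form of the agnostic PAC theorem. The term affects only the constant when $1/\epsilon$ is polynomial in $K$.
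\end{remark}

\section{Discussion}

The supervised guarantees of \citet{APU25} need neither nets nor a bound on the VC-dimension of a robust loss class. In our proof, tolerance is used only in \eqref{eq:detect}: it makes a robust error of the smoothed hypothesis visible to random probes. The VC-dimension is used only to count labelings of the probes. This count is polynomial in their number, which explains why about $1/\eta$ probes per example cost only a factor of $\log(1/\eta)$ in the sample size. We have not revisited the impossibility result for proper learners or the semi-supervised results of that paper.

\end{document}
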